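# STRONG ROTUNDITY RELATIVE TO A FAITHFUL NORMAL STATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi$ be a closed proper convex function on $\mathbb R$ whose domain has interior. Borwein and Lewis proved that, on a finite measure space, $\int\phi(x)$ is strongly rotund on $L_1$ if the conjugate $\phi^*$ is everywhere differentiable. We prove this theorem on the self-adjoint part of the predual of any von Neumann algebra with a faithful normal state, tracial or not. The integral is replaced by its Hirche–Tomamichel extension. The conclusion is also stronger: the functional is uniformly convex on each level set, with a modulus independent of the algebra and the state. The converse holds whenever the algebra is infinite-dimensional. Finally, the integral form can be dropped. Every rearrangement-invariant function on $L_1[0,1]$ that is proper, strictly convex, and has weakly compact level sets is strongly rotund, and so is its extension to each of these preduals.

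**Key words.** strongly rotund, Kadec, uniform convexity, von Neumann algebra, $f$-divergence, majorization, maximum entropy

**AMS subject classifications.** primary 46B20, 46L51; secondary 90C48, 94A17

## 1. Introduction

Suppose that $\bar\rho$ is an unknown self-adjoint normal functional on a von Neumann algebra $M$, and that its values at self-adjoint elements $a_1,\dots,a_n$ have been measured. One may estimate $\bar\rho$ by solving

$$(P_n)\qquad \inf\{f(\rho)\mid \rho(a_i)=\bar\rho(a_i),\ i=1,\dots,n\}.$$

Which objective functions $f$ force the estimates to converge in norm as the data accumulate? For $M=L_\infty(S,\mu)$ this is a question about best entropy estimation of a density. For noncommutative $M$ it concerns, in particular, the estimation of a quantum state.

Borwein and Lewis [4] found a sufficient condition that needs no constraint qualification. A proper convex function $f$ on a Banach space is *strongly rotund* if it is strictly convex on its domain, its lower level sets are weakly compact, and it has the *Kadec property*. The last condition means that $x_n\to x$ in norm whenever $x_n\to x$ weakly and $f(x_n)\to f(x)<+\infty$. Their main theorem [4, Thm. 3.8] concerns a finite measure $\mu$ and a closed proper convex $\phi:\mathbb R\to(-\infty,+\infty]$ whose domain has interior. It states that $\int\phi(x)\,d\mu$ is strongly rotund on $L_1(S,\mu)$ if $\phi^*$ is everywhere differentiable, and conversely if $\mu$ is not purely atomic.

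Related work follows two lines. The first treats vector-valued functions by pointwise geometry. Visintin [24] obtained the Kadec property for strictly convex integrands on $\mathbb R^d$, his extreme point argument was extended in [3] and [21], and Borwein and Yao [5] studied strong rotundity for integrands on $\mathbb R^d$. The second line treats symmetric norms by rearrangement. Chilin, Dodds, Sedaev, and Sukochev [7] characterized their Kadec property, and Chilin, Dodds, and Sukochev [8] transferred it to algebras with a trace. The first method needs an underlying measure space and the second needs a trace. The results below need neither.

Fix a faithful normal state $\sigma$ on $M$. For each self-adjoint normal functional $\rho$ there is a unique nonincreasing $\lambda(\rho)\in L_1[0,1]$ such that

$$\|\rho-t\sigma\|=\int_0^1|\lambda(\rho)(s)-t|\,ds\qquad\text{for all }t\in\mathbb R,$$

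and we put $I_\phi(\rho):=\int_0^1\phi(\lambda(\rho))$. This is the usual integral functional when $M$ is commutative, and the usual trace functional when $\sigma$ is a trace. On states, and for smooth $\phi$, it is the divergence of Hirche and Tomamichel [13], written in the form given for matrices by Liu, Hirche, and Cheng [16]. These divergences are studied on von Neumann algebras in [9] and [12].

Our central result, Theorem 3.8, says that if $\phi^*$ is everywhere differentiable, then $I_\phi$ is strongly rotund for every such pair $(M,\sigma)$. In fact $I_\phi$ is uniformly convex on each level set, with a modulus depending only on $\phi$ and the level. The condition on $\phi$ is necessary whenever $M$ is infinite-dimensional, which also settles the purely atomic case omitted in [4].

The main difficulty is that the projections at which the functionals $\rho-t\sigma$ attain their maxima need not be nested, or even commute, as $t$ varies. Section 2 overcomes this with a rigidity lemma. Section 3 proves the central result. Section 4 replaces $\int\phi$ by an arbitrary proper, lower semicontinuous, rearrangement-invariant convex function and characterizes the Kadec property in that class. We do not treat integrands that depend on the point of $S$ or are defined on infinite-dimensional spaces, and we make no claim about other quantum $f$-divergences, such as those of Petz.

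## 2. Pencils of functionals

In this section $M$ is a von Neumann algebra and $\sigma$ is a normal state on it, not yet assumed faithful. We write $X$ for the real Banach space of self-adjoint normal functionals. Its dual is the self-adjoint part $M_{sa}$ of $M$. Put $E:=\{a\in M\mid 0\le a\le1\}$.

Each $\psi\in X$ has a unique Jordan decomposition $\psi=\psi_+-\psi_-$ into positive normal functionals with orthogonal supports, and $\|\psi\|=\|\psi_+\|+\|\psi_-\|$ [23, §III.4]. Thus the maximum of $\psi$ over $E$ is $\|\psi_+\|$, and it is attained at the support projection of $\psi_+$. For $\rho\in X$ and $t\in\mathbb R$ define

$$h_\rho(t):=\max_{a\in E}\,(\rho-t\sigma)(a)=\tfrac12\big(\|\rho-t\sigma\|+\rho(1)-t\big).\tag{2.1}$$

This quantity is nonnegative, jointly convex in $(\rho,t)$, and weakly lower semicontinuous in $\rho$. As a function of $t$ it is nonincreasing and 1-Lipschitz. Replacing $a$ by $1-a$ gives

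$$h_{-\rho}(-t)=h_\rho(t)+t-\rho(1).\tag{2.2}$$

We shall use the *tail* and the *gap*,

$$k_\rho(T):=h_\rho(T)+h_{-\rho}(T),\qquad g_{\rho,\rho'}(t):=\tfrac12h_\rho(t)+\tfrac12h_{\rho'}(t)-h_{(\rho+\rho')/2}(t).$$

The tail is nonincreasing, and $\|\rho\|=k_\rho(0)\le 2T+k_\rho(T)$ for $T\ge0$. The gap is nonnegative. It is 1-Lipschitz, being a difference of two nonincreasing 1-Lipschitz functions.

LEMMA 2.3. *If a projection $e$ maximizes $\psi\in X$ over $E$, and $v:=2e-1$, then $\psi(vav)=\psi(a)$ for all $a\in M$.*

*Proof.* For $b\in M_{sa}$, the function $s\mapsto\psi(\exp(-isb)\,e\exp(isb))$ has a maximum at $s=0$. Differentiating gives $\psi(eb)=\psi(be)$. By linearity, $\psi(vb)=\psi(bv)$ for every $b\in M$. Take $b=av$. □

The next lemma is the basis of the paper.

LEMMA 2.4. *Let $\rho,\rho'\in X$ and $T>0$. If $g_{\rho,\rho'}$ vanishes on $[-T,T]$, then*

$$\|\rho-\rho'\|\le k_\rho(T)+k_{\rho'}(T).$$

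*Proof.* Put $\delta:=\rho-\rho'$, and let $q$ be the support projection of $\delta_+$. For $|t|\le T$ choose a projection $e_t$ maximizing $\frac12(\rho+\rho')-t\sigma$ over $E$. Since the gap vanishes at $t$, this projection maximizes both $\rho-t\sigma$ and $\rho'-t\sigma$.

By Lemma 2.3 both functionals are invariant under conjugation by $v_t:=2e_t-1$, and hence so is their difference $\delta$. By uniqueness of the Jordan decomposition, $\delta_+$ is invariant too, so $v_tqv_t=q$. Thus $q$ commutes with every $e_t$.

If $a\in E$ commutes with $q$, then $qa+(1-q)e_t\in E$. Comparing this element with the maximizer $e_t$, we obtain

$$(\psi-t\sigma)(qa)\le(\psi-t\sigma)(qe_t)\qquad\text{for }\psi\in\{\rho,\rho'\},\ |t|\le T.\tag{2.5}$$

Let $-T\le s<t\le T$ and $w:=q(e_s-e_t)$. Apply (2.5) at $t$ with $a=e_s$, and at $s$ with $a=e_t$. This gives

$$s\,\sigma(w)\le\psi(w)\le t\,\sigma(w)\qquad\text{for }\psi\in\{\rho,\rho'\},$$

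so $|\delta(w)|\le(t-s)\sigma(w)$. Divide $[-T,T]$ into $N$ equal intervals and add the corresponding inequalities. The sums telescope, and we find

$$|\delta(qe_{-T})-\delta(qe_T)|\le\frac{2T}N\,\sigma(qe_{-T}-qe_T)\le\frac{2T}N.$$

As $N$ is arbitrary, $\delta(qe_{-T})=\delta(qe_T)$. Writing $p:=q(1-e_{-T})$, we therefore have

$$\|\delta_+\|=\delta(q)=\delta(qe_T)+\delta(p).$$

By (2.5) with $t=T$ and $a=0$, we have $(\rho'-T\sigma)(qe_T)\ge0$. By (2.5) with $t=-T$ and $a=1$, we have $(\rho+T\sigma)(p)\le0$. Since $qe_T$ and $p$ lie in $E$, it follows that

$$\delta(qe_T)\le(\rho-T\sigma)(qe_T)\le h_\rho(T),\qquad \delta(p)\le(-\rho'-T\sigma)(p)\le h_{-\rho'}(T).$$

Hence $\|\delta_+\|\le h_\rho(T)+h_{-\rho'}(T)$. Exchanging $\rho$ and $\rho'$ gives $\|\delta_-\|\le h_{\rho'}(T)+h_{-\rho}(T)$, and we add the two bounds. □

*Note.* For matrices and faithful $\sigma$, the implication $g_{\rho,\rho'}\equiv0\Rightarrow\rho=\rho'$ can be read from the operator layer cake theorem of Cheng and Liu (see [16, Thm. 2.6]). For states it is closely related to the sufficiency theorems in [14] and [17]. The proof above assumes no faithfulness, no positivity of $\rho$ and $\rho'$, and no domination by $\sigma$. This allows us to apply it in an ultraproduct, a standard device for preduals (compare [11]).

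LEMMA 2.6. *For each $n$, let $\sigma_n$ be a normal state and $\rho_n,\rho_n'$ self-adjoint normal functionals on a von Neumann algebra $M_n$. Compute tails and gaps relative to $\sigma_n$. Suppose that*

$$\lim_{T\to\infty}\ \sup_n\,\big(k_{\rho_n}(T)+k_{\rho_n'}(T)\big)=0,$$

*and that $g_{\rho_n,\rho_n'}(t)\to0$ for each $t\in\mathbb R$. Then $\|\rho_n-\rho_n'\|\to0$.*

*Proof.* The first hypothesis implies that both sequences are bounded. Let $A$ be the unital $C^*$-algebra of bounded sequences $(a_n)$ with $a_n\in M_n$, and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. A bounded sequence $(\psi_n)$ of self-adjoint functionals defines a self-adjoint $\hat\psi\in A^*$ by

$$\hat\psi((a_n)):=\lim_{\mathcal U}\psi_n(a_n).$$

This correspondence is linear and $\hat\psi(1)=\lim_{\mathcal U}\psi_n(1)$. Choosing $a_n$ to norm $\psi_n$ shows that $\|\hat\psi\|=\lim_{\mathcal U}\|\psi_n\|$.

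Now $A^*$ is the predual of the von Neumann algebra $A^{**}$ [23, §III.2], on which $\hat\sigma$ is a normal state. By the second expression in (2.1), $h_{\hat\psi}(t)=\lim_{\mathcal U}h_{\psi_n}(t)$. Thus $g_{\hat\rho,\hat\rho'}\equiv0$, and Lemma 2.4 gives, for every $T>0$,

$$\lim_{\mathcal U}\|\rho_n-\rho_n'\|=\|\hat\rho-\hat\rho'\|\le\sup_n\big(k_{\rho_n}(T)+k_{\rho_n'}(T)\big).$$

The limit is therefore zero along every free ultrafilter. □

From now on $\sigma$ is **faithful**. We need Akemann's theorem ([1]; see [23, Thm. III.5.4]), which states that for a bounded set $K$ of normal functionals, each of the following is equivalent to relative weak compactness.

(A1) $\sup_{\rho\in K}|\rho(p_n)|\to0$ for every sequence of projections $p_n$ decreasing to $0$.

(A2) There is a positive normal functional $\omega$ such that $\sup_{\rho\in K}|\rho(a_n)|\to0$ whenever $\|a_n\|\le1$ and $\omega(a_n^*a_n+a_na_n^*)\to0$.

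LEMMA 2.7. *A nonempty set $K\subset X$ is relatively weakly compact if and only if $\sup_{\rho\in K}k_\rho(T)\to0$ as $T\to\infty$.*

*Proof.* If the tails tend to zero uniformly, then $K$ is bounded. Condition (A1) follows from the inequality $|\rho(p)|\le T\sigma(p)+k_\rho(T)$, valid for all $p\in E$.

Conversely, let $K$ be relatively weakly compact. Take any $T_n\to\infty$ and $\rho_n\in K\cup(-K)$, and let $a_n\in E$ attain $h_{\rho_n}(T_n)$. This maximum is nonnegative, so $T_n\sigma(a_n)\le\|\rho_n\|$ and $\sigma(a_n)\to0$. Since $\sigma$ is faithful, $0$ is the only cluster point of $(a_n)$ in the weak-star compact set $E$. Hence $a_n\to0$ weak-star. With $\omega$ as in (A2), $\omega(a_n^2)\le\omega(a_n)\to0$, and so $h_{\rho_n}(T_n)\le|\rho_n(a_n)|\to0$. □

THEOREM 2.8. *A sequence $(\rho_n)$ in $X$ converges in norm to $\rho$ if and only if it converges weakly to $\rho$ and $\|\rho_n-t\sigma\|\to\|\rho-t\sigma\|$ for every $t\in\mathbb R$.*

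*Proof.* Necessity is clear. Conversely, the hypotheses and (2.1) give $h_{\rho_n}(t)\to h_\rho(t)$. Weak lower semicontinuity gives $\liminf h_{(\rho_n+\rho)/2}(t)\ge h_\rho(t)$. Hence $g_{\rho_n,\rho}(t)\to0$. The tails tend to zero uniformly by Lemma 2.7, so Lemma 2.6 applies. □

We close the section by constructing $\lambda(\rho)$. Lemma 2.7 for a singleton, together with (2.2), shows that $h_\rho(t)\to0$ as $t\to+\infty$ and $h_\rho(t)+t\to\rho(1)$ as $t\to-\infty$. The right derivative of the convex function $h_\rho$ therefore increases from $-1$ to $0$. Its Stieltjes measure $\nu$ is a probability measure, and $h_\rho(t)=\int(u-t)_+\,d\nu(u)$. Letting $t\to-\infty$ in $h_\rho(t)+t=\int\max\{u,t\}\,d\nu(u)$ shows that $\nu$ has finite mean $\rho(1)$.

Let $\lambda(\rho)\in L_1[0,1]$ be the nonincreasing function with distribution $\nu$. For $t\in\mathbb R$ and $T\ge0$, equations (2.1) and (2.2) give

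$$\begin{aligned}h_\rho(t)&=\int_0^1(\lambda(\rho)-t)_+,& h_{-\rho}(-t)&=\int_0^1(t-\lambda(\rho))_+,\\ \|\rho-t\sigma\|&=\int_0^1|\lambda(\rho)-t|,& k_\rho(T)&=\int_0^1(|\lambda(\rho)|-T)_+.\end{aligned}\tag{2.9}$$

In particular, Lemma 2.7 says that $K$ is relatively weakly compact exactly when $\lambda(K)$ is uniformly integrable.

## 3. Strong rotundity

Let $\phi:\mathbb R\to(-\infty,+\infty]$ be closed, proper, and convex, and let its domain have nonempty interior $(\alpha,\beta)$. Define $I_\phi:X\to(-\infty,+\infty]$ by

$$I_\phi(\rho):=\int_0^1\phi(\lambda(\rho)(s))\,ds.\tag{3.1}$$

Then $I_\phi(u\sigma)=\phi(u)$ for real $u$, and $I_\phi(\rho)\ge\phi(\rho(1))$ by Jensen's inequality. By [19, Thm. 26.3], $\phi^*$ is everywhere differentiable if and only if $\phi^*$ is everywhere finite and $\phi$ is strictly convex on its domain.

Fix $\gamma\in(\alpha,\beta)$. Let $m$ be the Stieltjes measure on $(\alpha,\beta)$ of the right derivative $\phi'_+$, and put $\ell(u):=\phi(\gamma)+\phi'_+(\gamma)(u-\gamma)$. For $u\in(\alpha,\beta)$,

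$$\phi(u)=\ell(u)+\int_{(\gamma,\beta)}(u-t)_+\,dm(t)+\int_{(\alpha,\gamma]}(t-u)_+\,dm(t).$$

Since $\phi$ is closed, monotone convergence extends this formula to any finite endpoint.

Let $D:=\{\rho\in X\mid\alpha\sigma\le\rho\le\beta\sigma\}$, where an infinite bound imposes no condition. This set is closed and convex. By (2.9), $\rho\in D$ if and only if $\alpha\le\lambda(\rho)\le\beta$ almost everywhere. So $I_\phi=+\infty$ outside $D$, while on $D$ Tonelli's theorem gives

$$I_\phi(\rho)=\ell(\rho(1))+\int_{(\gamma,\beta)}h_\rho(t)\,dm(t)+\int_{(\alpha,\gamma]}h_{-\rho}(-t)\,dm(t).\tag{3.2}$$

For $\rho,\rho'\in\operatorname{dom}I_\phi$ we write

$$\Delta(\rho,\rho'):=\tfrac12I_\phi(\rho)+\tfrac12I_\phi(\rho')-I_\phi\big(\tfrac12(\rho+\rho')\big).$$

LEMMA 3.3. *The function $I_\phi$ is proper, convex, and weakly lower semicontinuous. If $\rho,\rho'\in\operatorname{dom}I_\phi$, then $g_{\rho,\rho'}$ vanishes outside $(\alpha,\beta)$, and*

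$$\Delta(\rho,\rho')=\int_{(\alpha,\beta)}g_{\rho,\rho'}\,dm.$$

*Proof.* We have $I_\phi(\gamma\sigma)<+\infty$. The integrands in (3.2) are nonnegative, and they are convex and norm continuous in $\rho$. So $I_\phi$ is convex and, by Fatou's lemma, norm lower semicontinuous. It is therefore weakly lower semicontinuous.

By (2.2), the functions $\rho\mapsto h_\rho(t)$ and $\rho\mapsto h_{-\rho}(-t)$ differ by an affine function, so either may be used to compute the gap. The first vanishes on $D$ if $t\ge\beta$, and the second vanishes on $D$ if $t\le\alpha$. The formula for $\Delta$ now follows from (3.2). □

LEMMA 3.4. *Suppose $\phi^*$ is everywhere finite. For $r>0$ put $T_r:=(\max\{\phi^*(r),\phi^*(-r)\}-\phi^*(0))/r$. Then*

$$k_\rho(T)\le\frac{I_\phi(\rho)+\phi^*(0)}r\qquad\text{for all }\rho\in X\text{ and }T\ge T_r.\tag{3.5}$$

*In particular, $I_\phi$ has weakly compact level sets.*

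*Proof.* Convexity of $\phi^*$ gives $T_r\ge0$. By the Fenchel–Young inequality, $\phi(u)+\phi^*(0)$ is at least $0$ and at least $r(|u|-T_r)$. Substituting $u=\lambda(\rho)(s)$ and integrating yields (3.5). Lemmas 2.7 and 3.3 give the last assertion. □

LEMMA 3.6. *If $M$ is infinite-dimensional and $I_\phi$ has weakly compact level sets, then $\phi^*$ is everywhere finite.*

*Proof.* Suppose not, so that the interval $\operatorname{dom}\phi^*$ is bounded on one side. By (2.9), $\lambda(-\rho)$ and $-\lambda(\rho)$ have the same distribution. Replacing $\phi(u)$ by $\phi(-u)$ if necessary, we may thus assume that $\operatorname{dom}\phi^*$ is bounded above, by $L$ say. Since $\phi=\phi^{**}$, we have $\phi(u+w)\le\phi(u)+Lw$ for $w\ge0$. Hence $\beta=+\infty$ and $m((\gamma,\infty))<+\infty$.

Being infinite-dimensional, $M$ contains a sequence of nonzero, mutually orthogonal projections $p_n$, and $0<\sigma(p_n)\to0$. Put

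$$\rho_n(a):=\gamma\sigma(a)+\sigma(p_nap_n)/\sigma(p_n).$$

Then $\rho_n\in D$. Also $h_{\rho_n}(t)\le1$ for $t\ge\gamma$, and $h_{-\rho_n}(-t)=0$ for $t\le\gamma$. By (3.2),

$$I_\phi(\rho_n)\le\ell(\gamma+1)+m((\gamma,\infty)),$$

so the sequence lies in one level set. For each $T$, however,

$$k_{\rho_n}(T)\ge(\rho_n-T\sigma)(p_n)=1+(\gamma-T)\sigma(p_n)\to1.$$

This contradicts Lemma 2.7. □

We call $I_\phi$ *uniformly convex* on a subset of its domain if, for each $\epsilon>0$, $\Delta(\rho,\rho')$ is bounded away from zero over the pairs in that subset with $\|\rho-\rho'\|\ge\epsilon$.

LEMMA 3.7. *Suppose $\phi^*$ is everywhere differentiable. For every $c\in\mathbb R$ and $\epsilon>0$ there is an $\eta=\eta(\phi,c,\epsilon)>0$ such that, in every von Neumann algebra and for every faithful normal state,*

$$I_\phi(\rho)\le c,\quad I_\phi(\rho')\le c,\quad\|\rho-\rho'\|\ge\epsilon\qquad\text{imply}\qquad\Delta(\rho,\rho')\ge\eta.$$

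*Proof.* Otherwise there are pairs $(M_n,\sigma_n)$ and functionals $\rho_n,\rho_n'$ that satisfy the three hypotheses and have $\Delta(\rho_n,\rho_n')\to0$. Write $g_n$ for their gap. By Lemma 3.3, $g_n$ vanishes outside $(\alpha,\beta)$ and $\int g_n\,dm\to0$.

Fix $t\in(\alpha,\beta)$ and $\theta>0$. If $g_n(t)\ge2\theta$, then $g_n\ge\theta$ on $J:=(t-\theta,t+\theta)\cap(\alpha,\beta)$, so $\int g_n\,dm\ge\theta\,m(J)$. Since $\phi$ is strictly convex, $m(J)>0$, and this can happen for only finitely many $n$. Thus $g_n\to0$ pointwise on $\mathbb R$.

The constants in (3.5) do not depend on the algebra or the state, so the tails tend to zero uniformly in $n$. Lemma 2.6 gives $\|\rho_n-\rho_n'\|\to0$, a contradiction. □

These lemmas combine to give the main theorem.

THEOREM 3.8. *Let $\sigma$ be a faithful normal state on a von Neumann algebra $M$, and let $\phi$ be a closed proper convex function on $\mathbb R$ whose domain has interior. Consider the following statements.*

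(a) *$\phi^*$ is everywhere differentiable on $\mathbb R$.*

(b) *$(I_\phi)^*$ is everywhere Fréchet differentiable on $M_{sa}$.*

(c) *The level sets of $I_\phi$ are weakly compact, and $I_\phi$ is uniformly convex on each of them.*

(d) *$I_\phi$ is strongly rotund on $X$.*

*Then* (a) $\Leftrightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (d). *Under* (a), *the modulus of convexity on each level set can be chosen independently of $M$ and $\sigma$. If $M$ is infinite-dimensional, all four statements are equivalent.*

*Proof.* (a) $\Rightarrow$ (c). This implication, and the assertion about the modulus, are Lemmas 3.4 and 3.7.

(c) $\Rightarrow$ (d). Any two points of the domain lie in a common level set, so $I_\phi$ is strictly convex on its domain. Suppose $\rho_n\to\rho$ weakly and $I_\phi(\rho_n)\to I_\phi(\rho)<+\infty$. The midpoints $\frac12(\rho_n+\rho)$ also tend weakly to $\rho$, so lower semicontinuity gives $\Delta(\rho_n,\rho)\to0$. Uniform convexity on the set where $I_\phi\le I_\phi(\rho)+1$ then gives $\|\rho_n-\rho\|\to0$.

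(a) $\Rightarrow$ (b). Fix $a\in M_{sa}$ and put $G(\rho):=I_\phi(\rho)-\rho(a)$. Take $r=\|a\|+1$ in (3.5) and use $\|\rho\|\le2T_r+k_\rho(T_r)$. This gives a constant $C$ with $G(\rho)\ge\|\rho\|-C$. Hence $\inf G$ is finite. Moreover, any minimizing sequence $(\rho_n)$ of points in the domain of $G$ is bounded, and so lies in a level set of $I_\phi$. Since

$$\Delta(\rho_n,\rho_j)\le\tfrac12G(\rho_n)+\tfrac12G(\rho_j)-\inf G\to0\qquad\text{as }n,j\to\infty,$$

the sequence is Cauchy by (c). Thus every minimizing sequence converges in norm to the unique minimizer. By [2, Prop. 1], this property implies that $(I_\phi)^*$ is Fréchet differentiable at $a$.

(b) $\Rightarrow$ (a). The relations $I_\phi(\rho)\ge\phi(\rho(1))$ and $I_\phi(u\sigma)=\phi(u)$ show that $(I_\phi)^*(v1)=\phi^*(v)$ for all real $v$.

(d) $\Rightarrow$ (a), for $M$ infinite-dimensional. Restricting $I_\phi$ to the line $\mathbb R\sigma$ shows that $\phi$ is strictly convex on its domain. By Lemma 3.6, $\phi^*$ is everywhere finite. □

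*Note.* The implication (d) $\Rightarrow$ (a) fails in every finite-dimensional algebra. Take $\phi(u)=\sqrt{1+u^2}$, whose conjugate is not everywhere finite. Then $I_\phi(\rho)\ge\|\rho\|$, so the level sets are compact. Strict convexity follows from Lemmas 3.3 and 2.4, and the Kadec property is trivial. We also point out that the proof of Lemma 3.7 gives no formula for $\eta$.

COROLLARY 3.9. *Suppose that $\phi^*$ is everywhere differentiable, that $a_1,a_2,\dots$ span a weak-star dense subspace of $M_{sa}$, and that $I_\phi(\bar\rho)<+\infty$. Then each problem $(P_n)$ with $f=I_\phi$ has a unique solution $\rho_n$, and $\|\rho_n-\bar\rho\|\to0$.*

*Proof.* We argue as in [4, Thm. 2.9(ii)]. Weak compactness and strict convexity give existence and uniqueness, and $I_\phi(\rho_n)\le I_\phi(\bar\rho)$. Every weak cluster point of $(\rho_n)$ agrees with $\bar\rho$ on each $a_i$, so $\rho_n\to\bar\rho$ weakly. Lower semicontinuity gives $I_\phi(\rho_n)\to I_\phi(\bar\rho)$, and the Kadec property applies. □

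Three special cases indicate the range of the theorem.

(i) *Measure spaces.* Let $M=L_\infty(S,\mu)$, with the finite measure $\mu$ normalized to have mass one, and let $\sigma$ be integration against $\mu$. Then $X=L_1(S,\mu)$, $\lambda(x)$ is the nonincreasing rearrangement of $x$, and $I_\phi(x)=\int\phi(x)\,d\mu$. We recover the theorem of Borwein and Lewis, with the converse now valid whenever $L_1(S,\mu)$ is infinite-dimensional.

(ii) *Traces.* If $\sigma$ is a trace and $\rho$ has density $x$, then $h_\rho(t)=\sigma((x-t)_+)$, and so $I_\phi(\rho)=\sigma(\phi(x))$. In particular, under (a), one modulus serves for the functions $\frac1n\operatorname{tr}\phi(x)$ on Hermitian matrices of all sizes $n$, in the normalized trace norm.

(iii) *Nontracial states.* If $\rho$ is a state, $\phi$ is smooth on $(\alpha,\beta)=(0,\infty)$, and $\phi(1)=0$, then (3.2) with $\gamma=1$ is the formula of [13]. For $\phi(u)=u\log u$ it gives the relative entropy, by Frenkel's formula (see [10] for matrices and [17] for approximately finite-dimensional algebras). Uniform convexity of the relative entropy on states is already known from Donald's identity and Pinsker's inequality [18]. Theorem 3.8 uses no such identity. It applies equally to integrands of slower growth, such as $u\log\log(e+u)$ on $[0,\infty)$, to integrands satisfying (a) for which $m$ is singular, and to functionals that are not positive.

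## 4. Symmetric functions

We now discard the integral form of the objective. Write $L_1^d:=L_1([0,1];\mathbb R^d)$, and write $x\sim y$ if $x$ and $y$ have the same distribution. In this section $f:L_1^d\to(-\infty,+\infty]$ is proper, convex, lower semicontinuous, and *symmetric*, meaning that $f(x)=f(y)$ whenever $x\sim y$. When $d=1$ we also consider $f\circ\lambda$ on $X$, in the spirit of the transfer principles of [8] and [15].

Write $x\prec y$ if $\int\psi(x)\le\int\psi(y)$ for every Lipschitz convex $\psi:\mathbb R^d\to\mathbb R$. For $d=1$, the Hardy–Littlewood–Pólya theorem says that this holds if and only if $\int x=\int y$ and $\int(x-t)_+\le\int(y-t)_+$ for all $t$. When $x$ and $y$ are nonincreasing, these inequalities may be replaced by $\int_0^px\le\int_0^py$ for $0<p<1$.

We call $f$ *strictly Schur convex* if $f(x)<f(y)$ whenever $x\prec y$, $x\not\sim y$, and $f(y)<+\infty$. This is the analogue of the strict $K$-monotonicity of symmetric norms used in [7]. The next lemma is essentially classical (compare [20]).

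LEMMA 4.1. *If $x\prec y$, then there are $x'\sim x$ and $y_n\sim y$ with $y_n\to x'$ weakly, and consequently $f(x)\le f(y)$. If $f$ is strictly convex on its domain, then it is strictly Schur convex.*

*Proof.* By Strassen's theorem [22], $x\prec y$ implies that there is a probability kernel $Q$ carrying the distribution of $x$ to that of $y$, such that $Q(u,\cdot)$ has mean $u$ for almost every $u$. Let $x'\sim x$ and, given $x'$, let $y_1,y_2,\dots$ be independent with distribution $Q(x',\cdot)$. Their joint law is a Borel probability on a Polish space, so these variables can be realized on $[0,1]$.

Let $z$ be a bounded measurable scalar function. Let $z_k$ be its conditional expectation given $x',y_1,\dots,y_k$, and $z_\infty$ its conditional expectation given $x'$ and all the $y_j$. For $n>k$ we have $\int z_k(y_n-x')=0$, so

$$\int z\,(y_n-x')=\int(z_\infty-z_k)(y_n-x').$$

The functions $y_n-x'$ are uniformly integrable, and $z_k\to z_\infty$ boundedly almost everywhere. So the right side tends to zero as $k\to\infty$, uniformly in $n$. Thus $y_n\to x'$ weakly, and weak lower semicontinuity gives $f(x)\le f(y)$.

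Now suppose $f$ is strictly convex, $x\not\sim y$, and $f(y)<+\infty$. Then $x'\ne y_1$. The midpoint $w:=\frac12(x'+y_1)$ has conditional mean $x'$ given $x'$, so $x\prec w$ by Jensen's inequality. Therefore $f(x)\le f(w)<\frac12f(x)+\frac12f(y)$. □

LEMMA 4.2. (i) *For $\rho,\rho'\in X$ and $0\le\theta\le1$,*

$$\lambda(\theta\rho+(1-\theta)\rho')\prec\theta\lambda(\rho)+(1-\theta)\lambda(\rho').$$

(ii) *If $\rho_n\to\rho$ weakly in $X$, then a subsequence of $(\lambda(\rho_n))$ converges in norm to some $y$ with $\lambda(\rho)\prec y$.*

*Proof.* (i) Both sides are nonincreasing and have the same integral. For $0<p<1$, (2.9) gives

$$\int_0^p\lambda(\rho)=\min_t\,\{pt+h_\rho(t)\}.$$

(For density matrices this is the relative Lorenz curve of [6].) The right side is convex in $\rho$, because $h_\rho(t)$ is jointly convex.

(ii) The functions $\lambda(\rho_n)$ are uniformly integrable by Lemma 2.7. Being monotone and bounded in $L_1$, they are uniformly bounded on compact subintervals of $(0,1)$. By the theorems of Helly and Vitali, a subsequence converges in norm to some $y$. Along that subsequence,

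$$\int y=\lim\rho_n(1)=\rho(1),\qquad \int(y-t)_+=\lim h_{\rho_n}(t)\ge h_\rho(t).$$

Hence $\lambda(\rho)\prec y$. □

The following characterization needs no compactness assumption.

THEOREM 4.3. *A proper, convex, lower semicontinuous, symmetric function $f$ on $L_1^d$ has the Kadec property if and only if it is strictly Schur convex. If this holds and $d=1$, then $f\circ\lambda$ has the Kadec property on $X$, for every von Neumann algebra and every faithful normal state.*

*Proof.* Suppose $f$ has the Kadec property, and let $x\prec y$ with $f(x)=f(y)<+\infty$. The sequence in Lemma 4.1 satisfies $f(y_n)=f(x')$, so it converges in norm. Hence $x\sim y$, and $f$ is strictly Schur convex.

For the rest of the proof, suppose $f$ is strictly Schur convex. To verify the Kadec property it suffices to extract a norm convergent subsequence from every sequence satisfying its hypotheses.

Let $d=1$, let $\rho_n\to\rho$ weakly, and let $f(\lambda(\rho_n))\to f(\lambda(\rho))<+\infty$. Pass to the subsequence of Lemma 4.2(ii). Then $\lambda(\rho)\prec y$, while $f(y)\le f(\lambda(\rho))$ by lower semicontinuity. Hence $y\sim\lambda(\rho)$. By (2.9), $\|\rho_n-t\sigma\|\to\|\rho-t\sigma\|$ for every $t$, and Theorem 2.8 gives norm convergence.

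Now let $d$ be arbitrary, let $x_n\to x$ weakly in $L_1^d$, and let $f(x_n)\to f(x)<+\infty$. The sequence is uniformly integrable. By the theorems of Prokhorov, Skorokhod, and Vitali, after passing to a subsequence there are $y_n\sim x_n$ converging in norm to some $y\in L_1^d$. Then $f(y)\le f(x)$. For Lipschitz convex $\psi$ we have

$$\int\psi(x)\le\liminf\int\psi(x_n)=\int\psi(y),$$

so $x\prec y$. Hence $x\sim y$. It follows that $\|x_n^j-t\|_1\to\|x^j-t\|_1$ for every coordinate $j$ and every real $t$. Apply Theorem 2.8, with $M=L_\infty[0,1]$, to each coordinate. □

*Note.* A symmetric function depends only on the distribution of its argument, so it acts on $L_1(S,\mu;\mathbb R^d)$ for every probability space. The last paragraph of the proof applies there with $M=L_\infty(S,\mu)$. Taking $f(x)=\int\phi(x)$, with $\phi$ closed, proper, and strictly convex on its domain in $\mathbb R^d$, recovers the Kadec property of these functionals obtained in [24] and [5].

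THEOREM 4.4. *For a proper, convex, lower semicontinuous, symmetric function $f$ on $L_1[0,1]$, the following are equivalent.*

(a) *$f$ is strictly convex on its domain and has weakly compact level sets.*

(b) *$f$ is strongly rotund.*

(c) *$f\circ\lambda$ is strongly rotund on $X$, for every von Neumann algebra and every faithful normal state.*

*Proof.* Taking $M=L_\infty[0,1]$ shows that (c) implies (b), and (b) implies (a) by definition. Assume (a), and put $F:=f\circ\lambda$.

If $f(x)<+\infty$ and $u:=\int x$, then the constant function $u$ satisfies $u\prec x$, so $F(u\sigma)<+\infty$ by Lemma 4.1. Thus $F$ is proper. It is convex by Lemmas 4.1 and 4.2(i).

Suppose $\rho_n\to\rho$ and $F(\rho_n)\le c$. With $y$ as in Lemma 4.2(ii), we have $F(\rho)\le f(y)\le c$. So each level set of $F$ is closed and convex. Its image under $\lambda$ lies in a level set of $f$, which is uniformly integrable by the Dunford–Pettis theorem. By Lemma 2.7 and (2.9), the level sets of $F$ are weakly compact.

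By Lemma 4.1, $f$ is strictly Schur convex, so $F$ has the Kadec property by Theorem 4.3.

Finally, let $\rho,\rho'\in\operatorname{dom}F$ have midpoint $\rho''$, and suppose that $F(\rho'')=\frac12F(\rho)+\frac12F(\rho')$. Then equality holds throughout the chain

$$f(\lambda(\rho''))\le f\big(\tfrac12\lambda(\rho)+\tfrac12\lambda(\rho')\big)\le\tfrac12f(\lambda(\rho))+\tfrac12f(\lambda(\rho')).$$

Strict convexity gives $\lambda(\rho)=\lambda(\rho')$, and strict Schur convexity then gives $\lambda(\rho'')\sim\lambda(\rho)$. By (2.9), $g_{\rho,\rho'}\equiv0$. Letting $T\to\infty$ in Lemma 2.4, we conclude that $\rho=\rho'$. □

*Example.* Let $\phi$ be as in Section 3, with $\phi^*$ everywhere differentiable, and define

$$f(x):=\int_0^1\!\!\int_0^1\max\{\phi(x(r)),\phi(x(s))\}\,dr\,ds.$$

This function is proper, symmetric, convex, and lower semicontinuous. It dominates $\int\phi(x)$, so its level sets are weakly compact.

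Its integrand need not be strictly convex on $\mathbb R^2$, but $f$ is strictly convex on its domain. Indeed, if two points of the domain differ on a set $A$ of positive measure, then the midpoint inequality for the integrand is strict almost everywhere on $A\times A$. By Theorem 4.4, $f\circ\lambda$ is strongly rotund for every faithful normal state. The proof of Corollary 3.9 therefore applies with $f\circ\lambda$ in place of $I_\phi$.
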